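\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tdet}{Tdet}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{\Large\bf Correlation Functions of Vicious Random Walkers
from a Bordered Pfaffian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
We consider $N$ lock step vicious walkers which start from consecutive even
sites of a one dimensional lattice and have free end points. Nagao and
Forrester showed that the correlation functions of the end points are
quaternion determinants built from symmetric Hahn polynomials. A short proof
of their theorem is given, for any number of walkers and of steps. The
condition that $k$ given sites be occupied is written as a border of a
Pfaffian, so that all summations are done at once. The matrix elements follow
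from one telescoping sum, by a computation common to even and odd $N$.

\section{Introduction}

Vicious walkers, introduced by Fisher \cite{MEF}, are random walkers which are
not allowed to meet. Their configurations encode Young tableaux \cite{GOV} and
rhombus tilings \cite{KJ}, and their positions obey lattice versions of the
eigenvalue distributions of random matrices. Walkers with free end points
correspond to real symmetric matrices.

Let $N\ge1$ walkers start at $0,2,\dots,2N-2$ and make $M\ge0$ simultaneous
steps $\pm1$, no two of them ever sharing a site. We put $L=M+N-1$ and write
the end points as $2x_j+N-1$, so that each $x_j$ lies in
\[
\Lambda=\{-L/2,\,-L/2+1,\,\dots,\,L/2\}.
\]
For $x_1<\dots<x_N$ the number of configurations is the determinant of the
one walker counts $\binom{M}{L/2+x_j-l}$, $1\le j\le N$, $0\le l<N$
\cite{GV,GOV}. Each of these is a polynomial in $x_j$ of degree $N-1$ times
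$u(x_j)$, where
\begin{equation}
u(x)=\frac{1}{(L/2+x)!\,(L/2-x)!}.
\end{equation}
The number is therefore
\begin{equation}\label{P}
P_1(x_1,\dots,x_N)=C_{MN}\prod_{j=1}^N u(x_j)\prod_{j>l}|x_j-x_l|,
\qquad C_{MN}=\prod_{n=0}^{N-1}(L-n)!.
\end{equation}
The constant is fixed by the end points $x_j=j-1-L/2$, which are reached in
exactly one way. The correlation functions
\begin{equation}
I^{(1)}_k(x_1,\dots,x_k)=\frac1{(N-k)!}
\sum_{x_{k+1},\dots,x_N\in\Lambda}P_1(x_1,\dots,x_N)
\end{equation}
count the configurations in which $k$ given sites are among the end points.

To describe their evaluation, let $C_0,\dots,C_L$ be the monic orthogonal
polynomials for the weight $u^2$ on $\Lambda$, called the symmetric Hahn
polynomials. With $(g,g')=\sum_x g(x)g'(x)$ we set
\begin{equation}
\phi_n=uC_n,\quad h_n=(\phi_n,\phi_n),\quad
a_n=\frac{L-n}{4}\,h_n,\quad s_n=\sum_x\phi_n(x).
\end{equation}
Let $\ep(x)=\frac12\sgn x$, with $\ep(0)=0$. The same letter denotes the
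antisymmetric matrix $[\ep(x-y)]$, so that
$(\ep g)(x)=\sum_y\ep(x-y)g(y)$. Finally put
\begin{equation}
\alpha=0\quad(N\text{ even}),\qquad
\alpha=\phi_{N-1}/s_{N-1}\quad(N\text{ odd}).
\end{equation}
We shall see in \S2 that $s_n>0$ for even $n$.

\medskip\noindent
{\bf Theorem} (Nagao and Forrester \cite{NF}).
{\it For $0\le k\le N$ and $x_1,\dots,x_k\in\Lambda$,
\begin{equation}\label{main}
I^{(1)}_k(x_1,\dots,x_k)=I^{(1)}_0\,\Tdet[f(x_j,x_l)]_{j,l=1}^k,\qquad
f(x,y)=\begin{bmatrix}S(x,y)&I(x,y)\\ D(x,y)&S(y,x)\end{bmatrix},
\end{equation}
where $\Tdet$ is the quaternion determinant and
\begin{align}
D(x,y)&=\sum_{n=0}^{N-2}
\frac{\phi_n(x)\phi_{n+1}(y)-\phi_{n+1}(x)\phi_n(y)}{a_n},\label{D}\\
S(x,y)&=\sum_{n=0}^{N-2}\frac{\phi_n(x)\phi_n(y)}{h_n}
+\frac{(\ep\phi_{N-2})(x)\,\phi_{N-1}(y)}{a_{N-2}}+\alpha(y),\label{S}\\
I(x,y)&=-\sum_{n=0}^{N-2}\frac{\phi_n(x)\,(\ep\phi_n)(y)}{h_n}
-\frac{(\ep\phi_{N-2})(x)\,(\ep\phi_{N-1})(y)}{a_{N-2}}\nonumber\\
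&\qquad-\ep(x-y)+(\ep\alpha)(x)-(\ep\alpha)(y).\label{I}
\end{align}
Terms with a negative index are omitted. With $\nu=\lfloor N/2\rfloor$, the
prefactor is}
\begin{equation}\label{Z}
I^{(1)}_0=C_{MN}\prod_{m=0}^{\nu-1}(2a_{2m})\times
\begin{cases}1,&N\text{ even},\\ s_{N-1},&N\text{ odd}.\end{cases}
\end{equation}

\medskip
In Ref.~\cite{NF} the two parities are stated separately. We check in \S3.3
and \S3.4 that the elements given there are the ones above.

The known route to this theorem has two parts. The first is a general Pfaffian
formula for the correlations. It is usually proved by summing out one variable
at a time with Dyson's integration theorem \cite{DYSON,MBOOK,RAINS}, as in
Ref.~\cite{NF}, or by expanding a generating function as a Fredholm
determinant or Pfaffian \cite{TW,RAINS,BSin}. There is also a linear algebraic
proof through Pfaffian $L$-ensembles \cite{BR}. Odd $N$ requires additional
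work \cite{FM,SIN}. The second part is the evaluation of the elements. In
Ref.~\cite{NF} the skew orthogonal polynomials are found from two recurrences
for the Hahn polynomials. Their images under $\ep$ are then expanded by means
of the dual orthogonality relation and resummed, and a further reduction is
made for odd $N$. The review \cite{NAGAO} uses the same expansions.

The purpose of this paper is to shorten both parts. The first is reduced to
the pointwise identity (\ref{border}), which is checked by inspection and
which we have not seen elsewhere. No induction on $k$, reproducing property or
generating function is needed. In the second part we use only the
orthogonality and the parity of $C_n$. We also choose the skew orthogonal
pairs from the top degree downwards, so that one computation serves for both
parities of $N$.

Several ingredients are borrowed. Summing the Pfaffian of $\ep$ entry by entry
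is due to de Bruijn \cite{DB}, and bordered Pfaffians for paths with some
fixed end points appear in Stembridge's work \cite{ST}. The extra particle
used for odd $N$ is a form of de Bruijn's extra row and of the particle sent
to infinity in Ref.~\cite{FM}. The antisymmetry argument of \S2 is that of
Adler, Forrester, Nagao and van Moerbeke \cite{AFNV}; see
Refs.~\cite{BS,LSYF} for related results on other discrete ensembles. The
pairs of \S3.2 are lattice analogues of a Hermite function and its derivative
\cite{MBOOK,TW}.

In \S2 we prove the one identity for the Hahn polynomials that is needed. The
theorem is proved in \S3. In \S4 the constants are put in closed form.

\section{Symmetric Hahn Polynomials}

A function on $\Lambda$ will be said to have degree $n$, or to be monic, if it
is $u$ times a polynomial with that property. Here $n\le L$, so that the
polynomial is unique. Since $u$ is even, $\phi_n(-x)=(-1)^n\phi_n(x)$.

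We show that for $0\le n<L$ the function
\begin{equation}\label{psi}
\psi_n=\phi_{n+1}-\frac{a_n}{a_{n-1}}\,\phi_{n-1}\qquad(\psi_0=\phi_1)
\end{equation}
satisfies
\begin{equation}\label{key}
\ep\psi_n=-\frac{a_n}{h_n}\,\phi_n=-\frac{L-n}{4}\,\phi_n,\qquad
\sum_x\psi_n(x)=0.
\end{equation}

First we construct a solution of (\ref{key}). For a monic polynomial $p$ of
degree $n$, put $F(x)=(L/2+x)u(x)p(x)$ on $\Lambda$ and $F(L/2+1)=0$. Then
$F(-L/2)=0$, and $F(x+1)=(L/2-x)u(x)p(x+1)$ for all $x\in\Lambda$. Consider
\[
g(x)=\tfrac12[F(x)-F(x+1)]=u(x)\,(x^{n+1}+\cdots).
\]
Sums of $g$ telescope, so that $\sum_x g(x)=0$ and
\begin{equation}\label{tel}
(\ep g)(x)=-\tfrac14[F(x)+F(x+1)]=-\frac{L-n}{4}\,u(x)\,(x^n+\cdots).
\end{equation}
The linear map $p\mapsto(\ep g)/u$ is thus triangular on $1,x,\dots,x^{L-1}$,
with nonzero diagonal. Hence the monic $p$ can be chosen so that the last
bracket is $C_n(x)$. Call the resulting function $\psi_n$. It is monic of
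degree $n+1$ and satisfies (\ref{key}).

It remains to see that this function is given by (\ref{psi}). By (\ref{key}),
the antisymmetry relation $(\psi_n,\ep\psi_m)=-(\ep\psi_n,\psi_m)$ reads
\[
(L-m)\,(\psi_n,\phi_m)=-(L-n)\,(\phi_n,\psi_m).
\]
For $m=n$ this gives $(\psi_n,\phi_n)=0$. For $m<n$ the right hand side is
$-4a_n\delta_{m,n-1}$, because $\psi_m$ is monic of degree $m+1$. Expanding
$\psi_n$ in the $\phi_m$ we obtain (\ref{psi}).

Summing (\ref{psi}) over $x$, we also find
\begin{equation}\label{s}
s_{n+1}=\frac{a_n}{a_{n-1}}\,s_{n-1}\quad(1\le n<L).
\end{equation}
Since $s_0=2^L/L!$, it follows that $s_n>0$ for even $n$.

We remark that the summation by parts in Ref.~\cite{NF} amounts to the first
equality of (\ref{tel}) with $p(x)=(L/2+x)C_l(x-1)$. The Hahn recurrences are
avoided here because $p$ is never computed.

\section{Correlation Functions}

\subsection{Quaternion Determinant}

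We identify quaternions with complex $2\times2$ matrices and put
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. A quaternion
matrix $[q_{jl}]$ is self dual exactly when the block matrix $[q_{jl}J]$ is
antisymmetric, and then $\Tdet[q_{jl}]=\Pf[q_{jl}J]$ \cite{DYSON,MBOOK}. This
may be taken as the definition of $\Tdet$. Thus, for antisymmetric $D$ and $I$,
\begin{equation}\label{tdet}
\Tdet[f(x_j,x_l)]=\Pf\begin{bmatrix}
-I(x_j,x_l)&S(x_j,x_l)\\ -S(x_l,x_j)&D(x_j,x_l)\end{bmatrix}_{j,l=1}^k.
\end{equation}
Two elementary facts will be used. For invertible $G$, block elimination gives
\begin{equation}\label{schur}
\Pf\begin{bmatrix}E&B\\-B^T&G\end{bmatrix}=\Pf G\;\Pf(E+BG^{-1}B^T).
\end{equation}
Also, $\Pf[\ep(z_j-z_l)]_{j,l=1}^{2d}$ is alternating in the $z_j$, and
expansion along the first row shows that it equals $(-1/2)^d$ when
$z_1<\dots<z_{2d}$.

Let $g_1,\dots,g_{2d}$ be functions on a finite set $\Omega\subset\mathbb R$
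for which the matrix $G=[(g_j,\ep g_l)]$ is invertible, and define the
antisymmetric matrix
\begin{equation}\label{Delta}
\Delta(x,y)=\sum_{j,l}g_j(x)\,(G^{-1})_{jl}\,g_l(y).
\end{equation}
We prove that for distinct $x_1,\dots,x_k\in\Omega$
\begin{equation}\label{gen}
\sum_{\substack{z_1<\dots<z_{2d}\\ \{z_l\}\supset\{x_j\}}}\det[g_j(z_l)]
=(-2)^d\Pf G\;\Tdet[f(x_j,x_l)]_{j,l=1}^k,
\end{equation}
where the elements $D$, $S$, $I$ of $f$ are respectively the matrices
\begin{equation}\label{elements}
\Delta,\qquad \ep\Delta,\qquad \ep\Delta\ep-\ep.
\end{equation}
This is the known general formula \cite{TW,RAINS} mentioned in \S1.

For $z\in\Omega^{2d}$ let $A(z)$ be the antisymmetric matrix whose rows and
columns carry the $2k+2d$ labels
\[
x_1,\,x_1^*,\,\dots,\,x_k,\,x_k^*,\,z_1,\,\dots,\,z_{2d}.
\]
The entry for two unstarred labels $b,c$ is $\ep(b-c)$. Row $x_j^*$ has the
entry $\delta_{x_j,z_l}$ in column $z_l$, and zeros in the first $2k$ columns.
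Then
\begin{equation}\label{border}
\Pf A(z)=\begin{cases}\Pf[\ep(z_j-z_l)],&
\text{if every $x_j$ is among the $z_l$},\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
Indeed, if two of the $z_l$ coincide, two rows are equal and both sides
vanish. If some $x_j$ is not among the $z_l$, row $x_j^*$ is zero. In the
remaining case each $x_j$ equals exactly one $z_l$, and we interchange the
rows and the columns of these two labels. The $k$ interchanges give a factor
$(-1)^k$ and leave the unstarred part of the matrix as it was. The only
nonzero entry of row $2j$ is now a $1$ in column $2j-1$. Expansion along these
$k$ rows gives another factor $(-1)^k$ and leaves $\Pf[\ep(z_j-z_l)]$.

Now multiply (\ref{border}) by $g_1(z_1)\cdots g_{2d}(z_{2d})$ and sum over
$z\in\Omega^{2d}$. The right hand side becomes $(-1/2)^d$ times the sum in
(\ref{gen}). On the left, each $z_l$ occurs in exactly one factor of each term
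of the Pfaffian, so the sum can be taken entry by entry. The result is the
left hand side of (\ref{schur}), where $E$ has the $2\times2$ blocks
${\rm diag}(\ep(x_j-x_l),0)$, and the rows $x_j$ and $x_j^*$ of $B$ are
$[(\ep g_l)(x_j)]_l$ and $[g_l(x_j)]_l$. The $(j,l)$ block of $E+BG^{-1}B^T$
is the value at $(x_j,x_l)$ of
\[
\begin{bmatrix}\ep-\ep\Delta\ep&\ep\Delta\\ -(\ep\Delta)^T&\Delta\end{bmatrix}.
\]
Comparison with (\ref{tdet}) proves (\ref{gen}).

If two of the $x_j$ coincide, both sides of (\ref{main}) vanish. We may
therefore keep them distinct from now on.

\subsection{Skew Orthogonal Pairs}

Call $g$ and $g'$ skew orthogonal if $(g,\ep g')=0$, and write
$(g\wedge g')(x,y)=g(x)g'(y)-g'(x)g(y)$. Suppose that the list
$g_1,\dots,g_{2d}$ consists of consecutive pairs $g,g'$, each with its own
constant $r=-(g,\ep g')\ne0$, and that members of different pairs are skew
orthogonal. Then $G$ is block diagonal with blocks $-rJ$, so that
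\begin{equation}\label{pairs}
(-2)^d\Pf G=\prod_{\rm pairs}2r,\qquad
\Delta=\sum_{\rm pairs}\frac{g\wedge g'}{r}.
\end{equation}

Such pairs are provided by \S2. The matrix $\ep$ interchanges even and odd
functions. From this and (\ref{key}), for $m,n<L$ of the same parity,
\begin{equation}\label{skew}
(\phi_m,\ep\phi_n)=(\psi_m,\ep\psi_n)=0,\qquad
(\phi_m,\ep\psi_n)=-a_n\delta_{mn}.
\end{equation}
We use the pairs $\phi_n,\psi_n$ with $n$ in the set $\mathcal N$ of
nonnegative numbers among $N-2,N-4,\dots$. By (\ref{psi}) their contribution
to $\Delta$ is
\begin{equation}\label{sumD}
\sum_{n\in\mathcal N}\frac{\phi_n\wedge\psi_n}{a_n}
=\sum_{n\in\mathcal N}\left[\frac{\phi_n\wedge\phi_{n+1}}{a_n}
+\frac{\phi_{n-1}\wedge\phi_n}{a_{n-1}}\right]=D,
\end{equation}
with $D$ as in (\ref{D}), whatever the parity of $N$. Collecting the
coefficient of each $\phi_n(y)$ in (\ref{D}), we have
\[
D(x,y)=-\sum_{n=0}^{N-2}\frac{\psi_n(x)\phi_n(y)}{a_n}
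+\frac{\phi_{N-2}(x)\phi_{N-1}(y)}{a_{N-2}}.
\]
Hence (\ref{key}) gives
\begin{equation}\label{epsD}
(\ep D)(x,y)=\sum_{n=0}^{N-2}\frac{\phi_n(x)\phi_n(y)}{h_n}
+\frac{(\ep\phi_{N-2})(x)\,\phi_{N-1}(y)}{a_{N-2}}.
\end{equation}
Multiplication by $\ep$ on the right replaces each $\phi_n(y)$ by
$-(\ep\phi_n)(y)$. Thus $\ep D$ and $\ep D\ep-\ep$ are the expressions
(\ref{S}) and (\ref{I}) without the terms in $\alpha$.

\subsection{The Case $N$ Even}

Take $\Omega=\Lambda$ and the list
$\phi_0,\psi_0,\phi_2,\psi_2,\dots,\phi_{N-2},\psi_{N-2}$. These functions are
monic of degrees $0,1,\dots,N-1$. Their determinant at $z_1<\dots<z_N$ is
therefore $P_1(z_1,\dots,z_N)/C_{MN}$, and the sum in (\ref{gen}) is
$I^{(1)}_k/C_{MN}$. Equations (\ref{pairs}), (\ref{sumD}) and (\ref{epsD})
now give the theorem for even $N$.

In the notation of Ref.~\cite{NF} we have $uR_{2m}=\phi_{2m}$,
$uR_{2m+1}=\psi_{2m}$ and $r_m=a_{2m}$. The elements (3.19) of that paper are
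(\ref{elements}) with $\Delta$ written as the first sum in (\ref{sumD}), and
its eq.~(3.30) is (\ref{epsD}).

Its alternative formula (3.32) for $I$ also follows. Form $\Delta$ from all
the pairs with even $n<L$. Then $\ep\Delta\ep-\ep$ annihilates the members of
these pairs and the kernel of $\ep$. Together they span all functions on
$\Lambda$, since $G$ is invertible and an antisymmetric matrix of odd size is
singular. Hence $\ep=\ep\Delta\ep$, and $I=\ep(D-\Delta)\ep$ is the sum of
$(\ep\phi_n)\wedge(\ep\psi_n)/a_n$ over even $n$ with $N\le n<L$.

\subsection{The Case $N$ Odd}

We add one particle, held at a site $t>L/2$. Put $\Omega=\Lambda\cup\{t\}$,
extend $\phi_n$, $\psi_n$ and $\alpha$ by zero, and let $e$ be the indicator
function of $t$. Take the list
\begin{equation}\label{list}
\phi_1,\psi_1,\ \phi_3,\psi_3,\ \dots,\ \phi_{N-2},\psi_{N-2},\ s_0\alpha,e.
\end{equation}
Its first $N-1$ members are monic of degrees $1,\dots,N-1$, and they have sum
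zero by parity and (\ref{key}). They are thus a basis of the space $V$ of
functions with degree less than $N$ and sum zero.

Since $s_0\alpha-\phi_0\in V$, we may replace $s_0\alpha$ by $\phi_0$ in the
determinant of (\ref{list}), and then move it to the front by an even
permutation. At $z_1<\dots<z_{N+1}$ this determinant is therefore
$P_1(z_1,\dots,z_N)/C_{MN}$ if $z_{N+1}=t$, and zero otherwise. The sum in
(\ref{gen}) is again $I^{(1)}_k/C_{MN}$.

On $\Lambda$ we have $\ep e=-1/2$. Hence $e$ is skew orthogonal to $V$, and
the last pair has $r=s_0/2$. The function $\alpha$ is also skew orthogonal to
$V$, because $\psi_0,\psi_1,\dots,\psi_{N-2}$ is another basis of $V$, and
$(\phi_{N-1},\ep\psi_n)=0$ for $n\le N-2$ by (\ref{key}). So (\ref{pairs})
applies and gives $\Delta=D+2\,\alpha\wedge e$. For $x,y\in\Lambda$ this means
\begin{align*}
\Delta(x,y)&=D(x,y),\\
(\ep\Delta)(x,y)&=(\ep D)(x,y)+\alpha(y),\\
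(\ep\Delta\ep)(x,y)&=(\ep D\ep)(x,y)+(\ep\alpha)(x)-(\ep\alpha)(y),
\end{align*}
which yields (\ref{D})--(\ref{I}). By (\ref{s}) the constant in (\ref{pairs})
is
\begin{equation}\label{oddZ}
s_0\prod_{n\in\mathcal N}2a_n=s_{N-1}\prod_{n\in\mathcal N}2a_{n-1},
\end{equation}
in agreement with (\ref{Z}). This completes the proof of the theorem.

To compare with Ref.~\cite{NF}, note that (\ref{Delta}) depends only on the
span of the $g_j$. The odd case of that paper uses the basis
$g-\alpha\sum_x g(x)$ of $V$, where $g$ runs through
$\phi_0,\psi_0,\phi_2,\psi_2,\dots,\phi_{N-3},\psi_{N-3}$. Each such $g$ is
skew orthogonal to $\alpha$, by parity or by (\ref{key}), so this basis
consists of pairs with $r=a_{2m}$. Written in it, (\ref{elements}) is
eq.~(3.42) of Ref.~\cite{NF}. Eq.~(3.47) there is obtained by splitting off
the term $n=N-2$ of (\ref{D}) before applying $\ep$, and using
$1/a_{N-2}=s_{N-3}/(s_{N-1}a_{N-3})$.

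\section{Partition Function}

So far the value of $h_n$ has played no role. Up to normalization, $C_n(x)$ is
the Hahn polynomial $Q_n(x+L/2;-L-1,-L-1,L)$, and the classical norm formula
\cite[\S1.5]{KS} specializes to
\begin{equation}\label{h}
h_n=\frac{n!\,(2L-2n+1)!\,(2L-2n)!}{(2L-n+1)!\,[(L-n)!]^4},\qquad 0\le n\le L.
\end{equation}
Consequently
\[
\frac{a_n}{a_{n-1}}=\frac{n(2L-n+2)(L-n)(L-n+1)}{4(2L-2n+3)(2L-2n+1)},
\]
and the recursion (\ref{s}) is solved by
\begin{equation}
s_{2m}=2^{L-2m}\,
\frac{(2m)!\,(L-m)!\,(2L-4m+1)!}{m!\,(2L-2m+1)!\,[(L-2m)!]^2}.
\end{equation}
All the constants in the theorem are now explicit.

Finally we recover the known total number of configurations \cite{GOV,NF},
\begin{equation}\label{BK}
I^{(1)}_0=\prod_{1\le i\le j\le M}\frac{N+i+j-1}{i+j-1}.
\end{equation}
Keep $L$ fixed. Both sides equal $1$ for $N=0$, where (\ref{Z}) is an empty
product, and $2^L$ for $N=1$. For $M\ge2$ and either parity of $N$,
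eqs.~(\ref{Z}), (\ref{oddZ}) and (\ref{h}) show that the change
$(N,M)\mapsto(N+2,M-2)$ multiplies the left hand side by
\[
2a_N\,(M-1)!\,(M-2)!
=\frac{N!}{(N+2M-1)!}\cdot\frac{(2M-3)!}{(M-2)!}\cdot\frac{(2M-1)!}{(M-1)!}.
\]
On the right hand side the numerator loses the factors $N+1,\dots,N+2M-1$, and
the denominator loses those with $j=M-1$ or $j=M$. This is the same ratio, and
(\ref{BK}) follows.

\end{document}
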